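\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Sharp Worst-Case Efficiency Bound for Resistant Equation-by-Equation Inference in Instrumental Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak instrument robust tests can be protected against outliers by estimating each reduced form equation robustly. We determine how much efficiency, relative to the classical Anderson-Rubin test, this construction can guarantee over all smooth symmetric error distributions. We assume bounded instruments that are independent of the errors, and allow any regression equivariant, asymptotically normal estimators that treat the equations separately. Suppose there is one endogenous regressor and that one of the estimators keeps a bounded asymptotic variance under every contamination proportion below $b$. Then the best guarantee is exactly the smallest possible product of Fisher information and $b$-trimmed second moment. It equals $1-\{2+o(1)\}b\log(1/b)$ for small $b$, and lies between $4.7\%$ and $7.2\%$ for $b=1/2$. We construct one-step estimators that attain it. The Mallows type test of Klooster and Zhelonkin has guarantee zero. With two endogenous regressors, so does every resistant procedure in the class.
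\end{abstract}

\noindent{\it Keywords:} Asymptotic relative efficiency; Breakdown; Fisher information; Outlier; Robust test; Weak instrument.

\section{Introduction}
Researchers who use the linear instrumental variable (IV) model face two well documented difficulties. The instruments may be weak, and the conclusions may rest on a few outlying observations (Young, 2022). The first difficulty is handled by the Anderson and Rubin (1949) (AR) test, the K test of Kleibergen (2002) and the conditional likelihood ratio (CLR) test of Moreira (2003). All three are computed from the Least Squares (LS) regressions of the outcome and of the endogenous regressor on the instruments. The second difficulty has been studied by S{\o}lvsten (2020), Klooster and Zhelonkin (2024a) and Jiao (2026), among others.

Klooster and Zhelonkin (2024b) give a general framework for both difficulties, in which each LS regression is replaced by an M-estimator. This is convenient, because two runs of a robust regression routine serve for all hypothesized values of the structural coefficient. They report a small loss of power under normal errors and a gain under heavy-tailed errors, and they mention MM-estimators as one possible improvement. It is natural to ask whether a good choice of estimators can turn these findings into a guarantee, so that the robust test is never much worse than the classical one.

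For a single equation such guarantees are classical. The efficiency of the Wilcoxon test relative to the $t$-test is at least $0.864$ (Hodges and Lehmann, 1956), and that of the normal scores test is at least one (Chernoff and Savage, 1958). Bickel and Lehmann (1975) give bounds for trimmed means and other location functionals. In the IV model, Andrews and Soares (2007) and Andrews and Marmer (2008) use ranks of the structural residuals, and Cattaneo, Crump and Jansson (2012) adapt to the joint error distribution. These methods combine the two equations before transforming the data. For methods that work coordinate by coordinate, the closest results are negative. Bickel (1964, 1965) and Bhattacharyya and Johnson (1968) show that coordinatewise medians and rank procedures can be arbitrarily inefficient when the joint distribution is nearly degenerate. Their results concern particular procedures. We are not aware of an earlier bound that covers all estimators, or of a resistant coordinatewise procedure with a proven positive guarantee.

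In this article, we find the best guarantee that equation-by-equation estimation can offer. We call an estimator $b$-resistant if its asymptotic variance is bounded on each Huber (1964) gross-error neighborhood of the normal distribution with contamination proportion below $b$. Suppose that one of the two estimators has this property. We show that the worst-case efficiency of the robust AR test relative to the classical AR test is then at most
\begin{equation}\label{eq:E}
\mathcal{E}(b)=\inf_{F\in\mathcal F} I(F)\,\tau_b(F).
\end{equation}
Here $\mathcal F$ is a class of smooth symmetric distributions, $I(F)$ is the Fisher information for location, and $\tau_b(F)$ is the second moment that remains when the largest fraction $b$ of absolute values is set to zero. Our main result is that this bound is attained for every $b\in(0,1)$. The key step is a trimming rule that depends on the distribution of the variable it is applied to, but never increases the $L^2$ distance between two random variables, whatever their dependence.

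The cost is substantial. It is impossible to guarantee more than $56.1\%$ efficiency when $b=0.1$, or more than $7.2\%$ when $b=0.5$, however the estimators are tuned. There is also room for improvement, because the Mallows type test of Klooster and Zhelonkin (2024b) has guarantee zero. With two endogenous regressors, no resistant equation-by-equation procedure has a positive guarantee.

All results assume i.i.d.\ data, bounded instruments that are independent of the errors, and regression equivariant, asymptotically normal estimators. They concern the robust AR test, under weak as well as strong instruments. With one instrument this test coincides with the robust K and CLR tests. With several instruments we make no claim about the power of those two tests. The optimal estimators keep their guarantee under asymmetric errors if the model has no intercept. With both unknown intercepts and asymmetric errors, we determine the best guarantee only up to a factor $1-2b$, for $b<1/2$.

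The article is organized as follows. Section \ref{sec:model} describes the model and the class of estimators. Section \ref{sec:main} derives the bound and constructs estimators that attain it. Section \ref{sec:ex} treats the Mallows type test, normal structural errors and two endogenous regressors. Section \ref{sec:concl} concludes.

\section{Instrumental Variables Model}\label{sec:model}
We use the working model of Klooster and Zhelonkin (2024b), which has no control variables. The structural equation is $y=\beta x+u$, and the reduced form is
\begin{equation}\label{eq:rf}
y=z^\top\delta+\epsilon,\qquad x=z^\top\pi+v,
\end{equation}
with $z\in\R^k$, $\delta=\pi\beta$ and $\epsilon=u+\beta v$. The hypothesis is $H_0\colon\beta=\beta_0$. The $n$ observations are collected in $Y,X\in\R^n$ and $Z\in\R^{n\times k}$. Intercepts are added in Section \ref{sec:int}. We maintain the following assumption throughout.

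\begin{assumption}\label{as}
The vectors $(z_i,\epsilon_i,v_i)$ are i.i.d. The distribution of $z$ is fixed and has bounded support, with $\E z=0$ and $\E zz^\top=I_k$. The errors $(\epsilon,v)$ are independent of $z$, with mean zero and a finite nonsingular covariance matrix.
\end{assumption}

Let $\mathcal F$ be the set of distributions on $\R$ that have finite variance and a symmetric, positive, continuously differentiable density $f$ with $I(F)=\int f'^2/f<\infty$. Let $\mathcal P$ be the set of distributions of $(\epsilon,v)$ that have a density, are symmetric about the origin and have both marginals in $\mathcal F$. We write $\Phi$ and $\phi$ for the standard normal distribution and density, and $\|\cdot\|$ for the Euclidean or spectral norm.

We call $(\hat\delta,\hat\pi)$ a \emph{separate pair} if the following three conditions hold.
\begin{enumerate}
\item $\hat\delta=T_1(Y,Z)$ and $\hat\pi=T_2(X,Z)$.
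\item Both are regression equivariant: $T_j(Y+Zh,Z)=T_j(Y,Z)+h$ whenever $Z$ has rank $k$.
\item For every $P\in\mathcal P$,
\begin{equation}\label{eq:clt}
\sqrt n\begin{pmatrix}\hat\delta-\delta\\ \hat\pi-\pi\end{pmatrix}\overset{d}{\to}\mathcal N\left\{0,\begin{pmatrix}\Sigma_{\delta\delta}&\Sigma_{\delta\pi}\\ \Sigma_{\pi\delta}&\Sigma_{\pi\pi}\end{pmatrix}\right\},
\end{equation}
with a covariance matrix $\Sigma$ that depends on $P$.
\end{enumerate}
The estimating equations (10) of Klooster and Zhelonkin (2024b) have the form in condition 1, and \eqref{eq:clt} is the input to their tests. We do not require M-estimators. The rules $T_1$ and $T_2$ may differ, and each may adapt in any way to the data of its own equation. System estimators that weight an observation using both residuals are not covered.

The block $\Sigma_{\delta\delta}$ depends only on the distribution of $\epsilon$, and $\Sigma_{\pi\pi}$ only on that of $v$. We write $\Sigma_T(F)$ for the asymptotic covariance of a rule $T$ when its equation has error distribution $F$. For known $F\in\mathcal F$, the regression model is differentiable in quadratic mean with information $I(F)I_k$, and an equivariant estimator is regular. By H\'ajek's convolution theorem (van der Vaart, 1998, Theorem 8.8), its limit distribution is the convolution of $\mathcal N\{0,I(F)^{-1}I_k\}$ with another distribution. Hence
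\begin{equation}\label{eq:conv}
\Sigma_T(F)\succeq I(F)^{-1}I_k .
\end{equation}

\section{Efficiency of Resistant Inference}\label{sec:main}
In this section, we define resistance and guaranteed efficiency, and then determine the exact trade-off between them.

\subsection{Resistance and Guaranteed Efficiency}
Let $0<b<1$. A rule $T$ is \emph{$b$-resistant} if, for every $t<b$,
\begin{equation}\label{eq:res}
C_t=\sup\left\{\|\Sigma_T(F)\|^{1/2}: F\in\mathcal F,\ F=(1-t)\Phi+tG\text{ for some distribution }G\right\}<\infty .
\end{equation}
This is a version of the variance breakdown point (Huber and Ronchetti, 2009, Section 1.4). It is a mild requirement, because it only involves symmetric outliers in the errors that are unrelated to the instruments. The estimators we construct satisfy stronger requirements.

The robust AR statistic is $ng^\top\hat\Omega^{-1}g$, where $g=\hat\delta-\beta_0\hat\pi$ and $\hat\Omega$ is consistent for
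\[
\Omega(P,\beta_0)=\Sigma_{\delta\delta}-\beta_0(\Sigma_{\delta\pi}+\Sigma_{\pi\delta})+\beta_0^2\Sigma_{\pi\pi}.
\]
For LS, this matrix is $\sigma^2I_k$ with $\sigma^2=\sigma^2(P,\beta_0)=\E(\epsilon-\beta_0v)^2$.

Fix $P$ and let $\sqrt n\,\pi_n(\beta_n-\beta_0)\to\Delta$. This covers weak instruments with fixed alternatives, and strong instruments with local alternatives. By equivariance, $\sqrt n g\overset{d}{\to}\mathcal N(\Delta,\Omega)$. If $\Omega$ is nonsingular, the robust and classical AR statistics therefore have noncentral $\chi^2_k$ limits, with noncentrality parameters $\Delta^\top\Omega^{-1}\Delta$ and $\|\Delta\|^2/\sigma^2$. The smallest ratio of the two over $\Delta\ne0$ is
\[
\eff(P,\beta_0)=\frac{\sigma^2(P,\beta_0)}{\|\Omega(P,\beta_0)\|}.
\]
In the least favorable direction, the classical test needs this fraction of the sample to match the power of the robust test. The \emph{guaranteed efficiency} of a pair is the infimum of $\eff(P,\beta_0)$ over $P\in\mathcal P$ and $\beta_0\in\R$.

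\subsection{A Bound for All Separate Pairs}
For $W\sim F\in\mathcal F$, define $q_b(F)$ by $\Pr\{|W|>q_b(F)\}=b$, and put
\[
\tau_b(F)=\E\left[W^2\,1\{|W|\le q_b(F)\}\right].
\]
This completes the definition \eqref{eq:E} of $\mathcal E(b)$.

\begin{proposition}\label{prop:bound}
Under Assumption \ref{as}, if at least one member of a separate pair is $b$-resistant, then the guaranteed efficiency of the pair is at most $\mathcal E(b)$. This remains true if $\|\Omega\|$ is replaced by the smallest eigenvalue of $\Omega$ in the definition of efficiency.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

In the designs used in the proof, the outliers in $\epsilon$ are $\beta_0$ times the largest first-stage errors. They cancel in $\epsilon-\beta_0v$, so the classical test faces only the trimmed second moment of $v$. A resistant $\hat\delta$ suppresses the outliers, which prevents the cancellation. The estimator $\hat\pi$ cannot compensate, because it sees only its own equation and is subject to \eqref{eq:conv}. The correlation of $\epsilon$ and $v$ need not approach one in these designs.

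\subsection{Estimators With a Positive Guarantee}
To obtain a guarantee, we must trim $\epsilon$ and $\beta_0v$ in nearly the same way whenever they are close, while looking at only one of them at a time. We do so with a weight $J(p)$ that depends on the fraction $p$ of absolute errors exceeding the current value.

We call $J\colon[0,1]\to[0,\infty)$ \emph{$b$-admissible} if it is Lipschitz, vanishes on $[0,b]$, has $\bar J=\int_0^1J>0$, and satisfies
\begin{equation}\label{eq:mult}
\int_0^1\{(Jh)'\}^2\le\int_0^1(h')^2
\end{equation}
for every continuous piecewise linear $h$ with $h(0)=0$. For any distribution $F$ on $\R$, let $S_F(s)=\Pr(|W|>s)$ with $W\sim F$, and define the score function
\begin{equation}\label{eq:psi}
\psi_F(r)=\frac1{\bar J}\int_0^rJ\{S_F(|s|)\}\,ds .
\end{equation}
It is odd, nondecreasing and bounded. For a random variable $A$, we write $\psi_A$ for the score function of its distribution.

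\begin{lemma}\label{lem:contr}
If $J$ is $b$-admissible, then for all square integrable random variables $A$ and $B$, with any joint distribution,
\[
\E\{\psi_A(A)-\psi_B(B)\}^2\le\bar J^{-2}\,\E(A-B)^2 .
\]
\end{lemma}
\begin{proof} See Appendix. \end{proof}

Let $\tilde\delta$ be a regression equivariant initial estimator computed from $(Y,Z)$. Let $\hat F$ be the empirical distribution of the residuals $r_i=y_i-z_i^\top\tilde\delta$. We define
\begin{equation}\label{eq:est}
\hat\delta=\tilde\delta+(Z^\top Z)^{-1}\sum_{i=1}^nz_i\,\psi_{\hat F}(r_i),
\end{equation}
and we define $\hat\pi$ in the same way from $(X,Z)$. Let $\hat V$ be the $2\times2$ sample second moment matrix of the scores $\psi_{\hat F}(r_i)$ of the two equations.

\begin{proposition}\label{prop:est}
Let Assumption \ref{as} hold and let $J$ be $b$-admissible. Suppose that the distribution $P$ of $(\epsilon,v)$ has a density, which need not be symmetric, and that the initial estimators are $\sqrt n$-consistent.
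\begin{enumerate}
\item[(i)] We have $\sqrt n(\hat\delta-\delta)=n^{-1/2}\sum_iz_i\psi_\epsilon(\epsilon_i)+o_p(1)$, and likewise for $\hat\pi$. Thus \eqref{eq:clt} holds with $\Sigma=V\otimes I_k$, where $V$ is the second moment matrix of $\{\psi_\epsilon(\epsilon),\psi_v(v)\}$. The matrix $V$ is positive definite and $\hat V\overset{p}{\to}V$.
\item[(ii)] For every $\beta_0$, $\eff(P,\beta_0)\ge\bar J^2$.
\item[(iii)] For every distribution $F$ and every $t<b$, $\sup_G\|\psi_{(1-t)F+tG}\|_\infty<\infty$, where $G$ ranges over all distributions.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Take initial estimators that are $\sqrt n$-consistent at every $F\in\mathcal F$, such as least absolute deviations. Then \eqref{eq:est} defines a separate pair, and both members are $b$-resistant by (i) and (iii). The estimation errors and $\hat V$ do not depend on $(\delta,\pi)$. For fixed $P$, the robust AR test therefore has asymptotically correct size along every sequence $\pi_n$.

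The correction in \eqref{eq:est} is also resistant in finite samples. Suppose that at most $bn$ observations are replaced by arbitrary values, instruments included. Let $r^*$ be the largest absolute residual among the retained observations, and let $Z_*$ be their instrument matrix. Then $\|\psi_{\hat F}\|_\infty\le\|J\|_\infty r^*/\bar J$ and $Z^\top Z\succeq Z_*^\top Z_*$, so
\[
\|\hat\delta-\tilde\delta\|\le\frac{\|J\|_\infty\,r^*}{\bar J\,\lambda_{\min}(Z_*^\top Z_*/n)^{1/2}} .
\]
If $Z_*$ has rank $k$, the estimate stays bounded as long as the initial estimate does.

\begin{example}[A closed-form weight]\label{ex:simple}
The function $J(p)=(1-b)^{-1/2}(1-b/p)_+$ is $b$-admissible, as we verify in the Appendix. It guarantees an efficiency of at least
\[
\bar J^2=\frac{(1-b+b\log b)^2}{1-b}.
\]
\end{example}

\subsection{The Optimal Weight Function}
We now close the gap between Propositions \ref{prop:bound} and \ref{prop:est}. For $a\in(0,1)$, solve
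\begin{equation}\label{eq:ode}
\ell'(r)=a+\tfrac12\{\ell(r)^2-r^2\},\qquad\ell(0)=0,
\end{equation}
up to the first point $c>0$ at which $\ell'(c)=0$. Put $\ell(r)=\ell(c)$ for $r>c$, and extend $\ell$ to an odd function. Let $f(r)$ be the density proportional to $\exp(-\int_0^r\ell)$. For $0<p\le1$, define $Q(p)\ge0$ by $2\int_{Q(p)}^\infty f=p$.

\begin{lemma}\label{lem:opt}
The point $c$ exists for every $a\in(0,1)$, and for every $b\in(0,1)$ there is an $a$ such that $Q(b)=c$. For such an $a$, the distribution $F_b$ with density $f$ belongs to $\mathcal F$. The function $J_b(p)=\ell'\{Q(p)\}$, with $J_b(0)=0$, is $b$-admissible, and
\[
\bar J_b=I(F_b)=\tau_b(F_b)=a-bc^2/2 .
\]
\end{lemma}
\begin{proof} See Appendix. \end{proof}

This gives our main result.

\begin{proposition}\label{prop:main}
Let Assumption \ref{as} hold and let $0<b<1$. Among all separate pairs with at least one $b$-resistant member, the largest guaranteed efficiency is
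\[
\mathcal E(b)=(a-bc^2/2)^2,
\]
with $a$ and $c$ as in Lemma \ref{lem:opt}. It is attained by the estimators \eqref{eq:est} with $J=J_b$, both of which are $b$-resistant. With $q=\Phi^{-1}(1-b/2)$,
\begin{equation}\label{eq:bracket}
\frac{(1-b+b\log b)^2}{1-b}\le\mathcal E(b)\le1-b-2q\phi(q).
\end{equation}
In particular, $\mathcal E(b)=1-\{2+o(1)\}b\log(1/b)$ as $b\to0$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

By Proposition \ref{prop:est}, the value is the same if we demand the guarantee for asymmetric errors as well, and resistance to asymmetric contamination. Table \ref{tab} evaluates \eqref{eq:bracket}. It shows that the weight of Example \ref{ex:simple} is close to optimal for small $b$.

The upper bound in \eqref{eq:bracket} is the efficiency at the normal model of least trimmed squares with trimming proportion $b$ (Rousseeuw and Leroy, 1987). In a single regression, MM-estimators (Yohai, 1987) overcome this low efficiency. In the worst case of the IV problem, no resistant separate pair can do so.

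\begin{table}[ht]
\centering
\caption{The bounds \eqref{eq:bracket} on the best guaranteed efficiency $\mathcal E(b)$, rounded outward.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Resistance $b$ & 0.01 & 0.05 & 0.10 & 0.25 & 0.50\\
\midrule
Lower bound & 0.900 & 0.674 & 0.498 & 0.217 & 0.047\\
Upper bound & 0.916 & 0.721 & 0.561 & 0.277 & 0.072\\
\bottomrule
\end{tabular}
\end{table}

The loss comes from combining resistance with separate estimation. To see this, apply the Wilcoxon regression estimator directly to $y-\beta_0x$, whose error has density $f_0$, say. Its asymptotic variance is $1/\{12(\int f_0^2)^2\}$. This is at most $\sigma^2/0.864$, and it is bounded on every gross-error neighborhood with $t<1$, because there $\int f_0^2\ge(1-t)^2\int\phi^2$.

\medskip
\noindent{\it Remark} \ \ Several ingredients come from earlier work. Smooth trimming was recommended by Stigler (1973), and one-step M- and L-estimators of regression were studied by Bickel (1975) and Welsh (1987). Minimizing Fisher information, and then using the estimator that is efficient at the minimizer, follows Huber (1964). Condition \eqref{eq:mult} says that $J$ is a contractive multiplier of a Sobolev space. The interpolation theorem of Agler (1990) for such multipliers suggested that Proposition \ref{prop:bound} could be sharp. Our proof does not use that theorem. It verifies \eqref{eq:mult} by Jacobi's classical ground state substitution.

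\subsection{Unknown Intercepts}\label{sec:int}
Now let both equations in \eqref{eq:rf} contain an unknown intercept. Proposition \ref{prop:bound} still applies, since the intercepts may be zero. For $b<1/2$, let $m(A)=(1-2b)^{-1}\int_b^{1-b}F_A^{-1}(p)\,dp$ be the trimmed mean of $A$. We modify \eqref{eq:est} by centering the instruments at their sample mean, and the residuals at their trimmed mean.

\begin{proposition}\label{prop:int}
Let $b<1/2$ and $J=J_b$. Under the conditions of Proposition \ref{prop:est}, the modified estimators are asymptotically linear. Their influence functions are bounded uniformly over each gross-error neighborhood of an error distribution with $t<b$. Moreover, $\eff(P,\beta_0)\ge\mathcal E(b)$ if both marginals of $P$ are symmetric, and $\eff(P,\beta_0)\ge(1-2b)\mathcal E(b)$ in general.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Thus, for $b<1/2$, Proposition \ref{prop:main} remains exact over $\mathcal P$. If asymmetric errors are included, the best guarantee lies between $(1-2b)\mathcal E(b)$ and $\mathcal E(b)$, so it is still $1-\{2+o(1)\}b\log(1/b)$.

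\section{Examples}\label{sec:ex}
In this section, we compare the existing test with the bound, show that the loss also arises with normal structural errors, and consider a second endogenous regressor.

\subsection{The Robust Test of Mallows Type}
Klooster and Zhelonkin (2024b, Section 3.6) use the Huber function with constant $1.345$, the rescaled median absolute residual as scale, and weights $\{1-z_i^\top(Z^\top Z)^{-1}z_i\}^{1/2}$. Under Assumption \ref{as}, these weights tend to one uniformly. For an error $W\sim F\in\mathcal F$, the influence function given in that section becomes $z\psi^H_W(r)$, where
\begin{equation}\label{eq:huber}
\psi^H_W(r)=\frac{\max\{-Ks_W,\min(r,Ks_W)\}}{\Pr(|W|\le Ks_W)},\qquad s_W=\operatorname{med}|W|,\qquad K=\frac{1.345}{0.6745}.
\end{equation}
Since $|\psi_W^H|\le2Ks_W$, the estimator is $1/2$-resistant.

\begin{proposition}\label{prop:mallows}
Let Assumption \ref{as} hold with $\beta=\beta_0=1$, where $u\sim t(3)$ and $v\sim\frac12\mathcal N(0,1)+\frac12\mathcal N(0,M^2)$ are independent. For the estimators with influence functions given by \eqref{eq:huber}, $\eff(P,1)=O(M^{-1/2})$ as $M\to\infty$. Hence their guaranteed efficiency is zero.
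\end{proposition}
\begin{proof} See Appendix. \end{proof}

Both errors are scale mixtures of normal distributions, so heavy tails alone do not ensure that this robust test is the more powerful one. The estimators \eqref{eq:est} with $J=J_{1/2}$ are also $1/2$-resistant, and their efficiency never falls below $0.047$.

\subsection{Normal Structural Errors}
The designs behind Proposition \ref{prop:bound} involve nonlinear dependence between $u$ and $v$. To first order in $b$, the same loss arises from additive first-stage outliers in the normal IV model. Fix $\rho\in(-1,1)$, and let $(u,v_0)$ be standard bivariate normal with correlation $\rho$. Let $v=v_0+\xi$, where $\xi$ is independent of $(u,v_0)$, has a symmetric three-point distribution, and satisfies $\Pr(\xi\ne0)<b$.

\begin{proposition}\label{prop:normal}
Under Assumption \ref{as}, consider a separate pair in which $\hat\pi$ is $b$-resistant. The infimum of $\eff(P,\beta_0)$ over these designs and over $\beta=\beta_0\in\R$ is at most $1-\{2-o(1)\}b\log(1/b)$ as $b\to0$. The $o(1)$ term does not depend on the estimators.
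\end{proposition}
\begin{proof} See Appendix. \end{proof}

\subsection{Two Endogenous Regressors}
With two endogenous regressors there are three reduced form equations, with errors $(\epsilon,v_1,v_2)$. The definitions extend directly, with $g=\hat\delta-\beta_{01}\hat\pi_1-\beta_{02}\hat\pi_2$ and $\sigma^2=\E(\epsilon-\beta_{01}v_1-\beta_{02}v_2)^2$.

\begin{proposition}\label{prop:two}
Under Assumption \ref{as}, if at least one of three separate estimators is $b$-resistant for some $b>0$, then the guaranteed efficiency is zero.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Bickel (1964) found a related difference between two and three coordinates for coordinatewise medians and Hodges-Lehmann estimates at normal distributions. Propositions \ref{prop:main} and \ref{prop:two} establish such a difference for the best possible estimators.

\section{Conclusion}\label{sec:concl}
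We determined how much efficiency a robust AR test can guarantee when the reduced form is estimated one equation at a time and the errors are independent of bounded instruments. With one endogenous regressor and resistance $b$, the answer is $\mathcal E(b)$, and a smoothly trimmed one-step estimator attains it. With two endogenous regressors, the answer is zero. A researcher who wants both high resistance and a high guarantee must therefore combine the equations before downweighting observations. The exact constant with both unknown intercepts and asymmetric errors remains open, as does the case of heteroskedastic errors.

\section*{Appendix}
We use two facts repeatedly. First, standard deviations in the limit distribution \eqref{eq:clt} satisfy the triangle inequality. Second, if $A$ is symmetric with finite variance and $N$ is an independent standard normal variable, then the distribution of $A+N$ belongs to $\mathcal F$.

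\subsection*{Proof of Proposition \ref{prop:bound}}
\begin{proof}
Fix $F\in\mathcal F$ and $t\in(0,b)$. Let $W\sim F$ and $N\sim\Phi$ be independent, and put
\[
A_M=N+MW\,1\{|W|>q_t(F)\}.
\]
The distribution of $A_M$ has the form $(1-t)\Phi+tG$, and the distribution of $(A_M,W)$ belongs to $\mathcal P$.

Suppose that $\hat\delta$ is $b$-resistant. Take $(\epsilon,v)=(A_M,W)$ and $\beta_0=M$. Then $\epsilon-\beta_0v=N-MW1\{|W|\le q_t(F)\}$, so $\sigma^2=1+M^2\tau_t(F)$. For every unit vector $d$, \eqref{eq:conv} and \eqref{eq:res} give
\[
(d^\top\Omega d)^{1/2}\ge M(d^\top\Sigma_{\pi\pi}d)^{1/2}-(d^\top\Sigma_{\delta\delta}d)^{1/2}\ge MI(F)^{-1/2}-C_t .
\]
Therefore $\limsup_{M\to\infty}\sigma^2/\lambda_{\min}(\Omega)\le I(F)\tau_t(F)$.

If instead $\hat\pi$ is $b$-resistant, take $(\epsilon,v)=(W,A_M)$ and $\beta_0=1/M$. This divides both $\sigma$ and the lower bound above by $M$, so the limit is the same. Finally, let $t\uparrow b$, so that $\tau_t(F)\to\tau_b(F)$, and take the infimum over $F$.
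\end{proof}

\subsection*{Proof of Lemma \ref{lem:contr}}
\begin{proof}
We first prove the inequality for empirical distributions. For $r\in\R^n$, let $F_r$ be the empirical distribution of its entries, and define $\Psi(r)_i=\bar J\psi_{F_r}(r_i)$. Consider the cone $\mathcal K=\{r_1\ge\dots\ge r_n\ge0\}$ and put $r_{n+1}=0$. For $r\in\mathcal K$, we have $S_{F_r}(s)=j/n$ when $r_{j+1}\le s<r_j$. Hence $\Psi$ agrees on $\mathcal K$ with the linear map $\Gamma$ given by
\[
(\Gamma r)_i=\sum_{j=i}^nJ(j/n)(r_j-r_{j+1}).
\]
For $d\in\R^n$, let $h$ be the piecewise linear function with $h(0)=0$ and $h(j/n)=d_1+\dots+d_j$. Then $d^\top\Gamma r=\sum_j(Jh)(j/n)(r_j-r_{j+1})$, so
\[
(\Gamma^\top d)_j=(Jh)(j/n)-(Jh)\{(j-1)/n\}.
\]
By the Cauchy-Schwarz inequality and \eqref{eq:mult},
\[
\|\Gamma^\top d\|^2\le\frac1n\int_0^1\{(Jh)'\}^2\le\frac1n\int_0^1(h')^2=\|d\|^2 .
\]
Thus $\|\Gamma\|\le1$.

The map $\Psi$ commutes with permutations and sign changes of the coordinates. It is therefore 1-Lipschitz on each image of $\mathcal K$ under these transformations. The images are finitely many closed convex sets that cover $\R^n$, so any line segment splits into finitely many segments that each lie in one of them. It follows that $\|\Psi(r)-\Psi(r')\|\le\|r-r'\|$ for all $r,r'\in\R^n$.

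Now take i.i.d.\ copies $(A_i,B_i)$ of $(A,B)$, with empirical marginals $\hat F_A$ and $\hat F_B$. We have shown that
\begin{equation}\label{eq:emp}
\frac1n\sum_{i=1}^n\{\psi_{\hat F_A}(A_i)-\psi_{\hat F_B}(B_i)\}^2\le\frac{1}{n\bar J^2}\sum_{i=1}^n(A_i-B_i)^2 .
\end{equation}
If $S_F(R)\le b$ and $S_{F'}(R)\le b$, then $\psi_F$ and $\psi_{F'}$ are constant on each side of $[-R,R]$, and
\begin{equation}\label{eq:stab}
\|\psi_F-\psi_{F'}\|_\infty\le R\,\|\psi_F'-\psi_{F'}'\|_\infty\le R\,\bar J^{-1}\operatorname{Lip}(J)\,\|S_F-S_{F'}\|_\infty .
\end{equation}
Choose $R$ with $\Pr(|A|>R)<b$ and $\Pr(|B|>R)<b$. By \eqref{eq:stab} and the Glivenko-Cantelli theorem, $\psi_{\hat F_A}\to\psi_A$ and $\psi_{\hat F_B}\to\psi_B$ uniformly, almost surely. The result follows from \eqref{eq:emp} and the law of large numbers.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:est}}
\begin{proof}
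(i) Put $\hat h=\tilde\delta-\delta=O_p(n^{-1/2})$, $\hat\psi=\psi_{\hat F}$ and $\psi=\psi_\epsilon$. Let $F$ and $f_\epsilon$ be the distribution and density of $\epsilon$. Since $z$ is bounded, $\max_i|r_i-\epsilon_i|\overset{p}{\to}0$. Since $F$ is continuous, it follows that $\|S_{\hat F}-S_F\|_\infty\overset{p}{\to}0$. By \eqref{eq:stab},
\begin{equation}\label{eq:unif}
\|\hat\psi-\psi\|_\infty+\|\hat\psi'-\psi'\|_\infty\overset{p}{\to}0 .
\end{equation}
Also $\int\psi'f_\epsilon=1$, because $S_F(|\epsilon|)$ is uniform on $(0,1)$.

Let $\mathcal C_R$ be the class of $R$-Lipschitz functions that are bounded by $R$ and constant on each side of $[-R,R]$. For a large fixed $R$, it contains $\psi$, and it contains $\hat\psi$ with probability tending to one. Consider the functions
\[
(z,\epsilon)\mapsto z\,\varphi(\epsilon-z^\top h),\qquad\varphi\in\mathcal C_R,\quad\|h\|\le1 .
\]
They can be covered by $\exp\{O(1/\eta)\}$ balls of radius $\eta$ in the supremum norm. Each coordinate therefore forms a Donsker class, and the empirical process is asymptotically equicontinuous (van der Vaart, 1998, Theorem 19.5 and Lemma 19.24). Write $D(\varphi,h)=\E\{z\varphi(\epsilon-z^\top h)\}$, and note that $D(\varphi,0)=0$ by Assumption \ref{as}. We obtain
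\[
n^{-1/2}\sum_iz_i\hat\psi(r_i)=n^{-1/2}\sum_iz_i\psi(\epsilon_i)+\sqrt n\,D(\hat\psi,\hat h)+o_p(1).
\]

The function $s\mapsto\E\varphi(\epsilon-s)$ has derivative $-\int\varphi'(r)f_\epsilon(r+s)\,dr$. This differs from its value at zero by at most $R\int|f_\epsilon(r+s)-f_\epsilon(r)|\,dr$, which tends to zero with $s$. Since $z$ is bounded with $\E z=0$ and $\E zz^\top=I_k$, we get $D(\varphi,h)=-h\int\varphi'f_\epsilon+o(\|h\|)$, uniformly in $\varphi\in\mathcal C_R$. Together with \eqref{eq:unif}, this yields
\begin{equation}\label{eq:lin}
n^{-1/2}\sum_iz_i\hat\psi(r_i)=n^{-1/2}\sum_iz_i\psi(\epsilon_i)-\sqrt n\,\hat h+o_p(1).
\end{equation}
Substituting \eqref{eq:lin} into \eqref{eq:est}, and using $Z^\top Z/n\overset{p}{\to}I_k$, gives the expansion of $\hat\delta$. The same argument applies to $\hat\pi$. The central limit theorem gives \eqref{eq:clt}. Consistency of $\hat V$ follows from \eqref{eq:unif}, the Lipschitz property of the scores and the law of large numbers.

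The function $\psi_\epsilon$ is one-to-one on $\{\psi_\epsilon'>0\}$, and $\epsilon$ falls in this set with positive probability. On that event, a combination $d_1\psi_\epsilon(\epsilon)+d_2\psi_v(v)$ with $d_1\ne0$ vanishes only on a Lebesgue null set. The case $d_2\ne0$ is symmetric. Since $P$ has a density, $V$ is positive definite.

(ii) A change of variables in \eqref{eq:psi} shows that $\psi_{\beta_0v}(\beta_0v)=\beta_0\psi_v(v)$ for every real $\beta_0$. Hence, by Lemma \ref{lem:contr},
\[
\Omega=\E\{\psi_\epsilon(\epsilon)-\psi_{\beta_0v}(\beta_0v)\}^2\,I_k\preceq\bar J^{-2}\sigma^2I_k .
\]

(iii) Choose $R$ with $S_F(R)<b-t$, and let $F_t=(1-t)F+tG$. For every $G$ we have $S_{F_t}(R)<b$, so $\|\psi_{F_t}\|_\infty\le R\|J\|_\infty/\bar J$.
\end{proof}

\subsection*{Verification of Example \ref{ex:simple}}
Let $\gamma$ have a Lipschitz derivative on $[p_0,1]$, with $\gamma(p_0)=0$, and let $w$ be Lipschitz. Since $\{(\gamma w)'\}^2=\gamma^2(w')^2+\gamma'(\gamma w^2)'$, integration by parts gives
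\begin{equation}\label{eq:jacobi}
\int_{p_0}^1\{(\gamma w)'\}^2=\int_{p_0}^1\left\{\gamma^2(w')^2-\gamma\gamma''w^2\right\}+\gamma(1)\gamma'(1)w(1)^2 .
\end{equation}
For $h$ as in \eqref{eq:mult}, the function $w(p)=h(p)/p$ is constant near zero, and hence Lipschitz. Apply \eqref{eq:jacobi} with $\gamma(p)=p$ on $[0,1]$, and with $\gamma(p)=p-b$ on $[b,1]$. This gives
\[
\int_0^1(h')^2=\int_0^1p^2(w')^2+w(1)^2,\qquad\int_0^1\{(Jh)'\}^2=\int_b^1\frac{(p-b)^2}{1-b}(w')^2+w(1)^2 .
\]
Since $0\le p-b\le(1-b)p$ on $[b,1]$, inequality \eqref{eq:mult} follows. Finally, $\int_b^1(1-b/p)\,dp=1-b+b\log b$.

\subsection*{Proof of Lemma \ref{lem:opt}}
\begin{proof}
\emph{Existence of $c$.} Differentiating \eqref{eq:ode} gives
\begin{equation}\label{eq:ode2}
\ell''(r)=\ell(r)\ell'(r)-r .
\end{equation}
Consider the largest interval $[0,c)$ on which the solution exists and $0<\ell'<1$. There $0\le\ell(r)\le r$, so $\ell''\le0$. Hence $\ell'\le a$, $\ell(r)\le ar$ and $\ell''(r)\le-(1-a^2)r$. It follows that $c^2\le2a/(1-a^2)$. The solution is bounded on $[0,c)$, so it extends beyond $c$, and by maximality $\ell'(c)=0$.

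Put $\kappa=\ell(c)>0$. After truncation at $\pm c$, the function $\ell$ is odd, bounded, nondecreasing and continuously differentiable. Thus $f$ is symmetric, positive and continuously differentiable, with exponential tails and bounded score $-f'/f=\ell$. Its distribution belongs to $\mathcal F$.

\emph{Choice of $a$.} The solution of \eqref{eq:ode} and its derivative depend continuously on $a$. As $\ell''(c)=-c<0$, the derivative of this solution changes sign at $c$. Hence $c$ and $\kappa$ are continuous in $a$. With $\Lambda(r)=\int_0^r\ell$, the odds of $\{|r|>c\}$ under $f$ are
\[
\frac{e^{-\Lambda(c)}}{\kappa\int_0^ce^{-\Lambda}},
\]
which is continuous in $a$.

As $a\to0$, we have $c\to0$. The odds are at least $e^{-c^2/2}/c^2$, so they tend to infinity. As $a\to1$, the solution and its derivative converge on compact sets to those for $a=1$, where $\ell(r)=r$. Thus $c\to\infty$, and eventually $\kappa\ge\ell(1)\ge1/2$ and $\Lambda(c)\ge(c-1)/2$. Also $\int_0^ce^{-\Lambda}\ge\int_0^1e^{-r^2/2}dr$, so the odds tend to zero. Some $a$ therefore gives odds $b/(1-b)$, that is, $Q(b)=c$.

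\emph{The identities.} Integration by parts gives $I(F_b)=\int\ell^2f=\int\ell'f=\bar J_b$. By \eqref{eq:ode2},
\begin{equation}\label{eq:stein}
(\ell'f)'(r)=-rf(r),\qquad|r|<c .
\end{equation}
Multiply by $r$ and integrate over $(-c,c)$. Since $\ell'$ vanishes for $|r|\ge c$, we get $\int\ell'f=\tau_b(F_b)$. Moreover, $\ell'(r)=a+\{\ell(r)^2-\min(r^2,c^2)\}/2$ for all real $r$. Integrating against $f$ gives
\[
I(F_b)=a+\{I(F_b)-\tau_b(F_b)-bc^2\}/2=a-bc^2/2 .
\]

\emph{Admissibility.} The function $J_b$ vanishes on $[0,b]$, is Lipschitz, and satisfies $0\le J_b\le a<1$. Define
\[
\gamma_0(p)=2f\{Q(p)\},\qquad\gamma_1=J_b\gamma_0 .
\]
Then $Q'=-1/\gamma_0$, and $\gamma_0(p)=\kappa p$ for $p\le b$. Using $f'=-\ell f$ and \eqref{eq:stein}, we find
\[
\gamma_0'=\ell(Q),\quad\gamma_0''=-J_b/\gamma_0\quad\text{on }(0,1],\qquad
\gamma_1'=Q,\quad\gamma_1''=-1/\gamma_0\quad\text{on }(b,1].
\]
Consequently $-\gamma_0\gamma_0''=J_b$ and $-\gamma_1\gamma_1''=J_b$ on these intervals. In addition, $\gamma_0(0)=\gamma_1(b)=0$, and $\gamma_0'(1)=\gamma_1'(1)=0$ because $Q(1)=0$.

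For $h$ as in \eqref{eq:mult}, the function $w=h/\gamma_0$ is constant near zero, and hence Lipschitz. We have $h=\gamma_0w$ and $J_bh=\gamma_1w$. Apply \eqref{eq:jacobi} to $\gamma_0$ on $[0,1]$ and to $\gamma_1$ on $[b,1]$. The boundary terms vanish and the two terms $\int J_bw^2$ cancel, so
\[
\int_0^1(h')^2-\int_0^1\{(J_bh)'\}^2=\int_0^1(1-J_b^2)\,\gamma_0^2\,(w')^2\ge0 .\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}}
\begin{proof}
By Lemma \ref{lem:opt} and Proposition \ref{prop:est}, the estimators with $J=J_b$ form a separate pair of $b$-resistant rules. Their guaranteed efficiency is at least
\[
\bar J_b^2=I(F_b)\tau_b(F_b)\ge\mathcal E(b).
\]
By Proposition \ref{prop:bound}, no pair with a $b$-resistant member guarantees more than $\mathcal E(b)$. Hence equality holds throughout.

Applying Propositions \ref{prop:bound} and \ref{prop:est} to Example \ref{ex:simple} gives the lower bound in \eqref{eq:bracket}. Taking $F=\Phi$ in \eqref{eq:E} gives the upper bound. As $b\to0$, the lower bound is $1-2b\log(1/b)+O(b)$. For the upper bound, Mills' ratio gives $2q\phi(q)\sim bq^2\sim2b\log(1/b)$.
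\end{proof}

\subsection*{Proof of Proposition \ref{prop:int}}
\begin{proof}
The centered residuals do not involve the intercept, so we set it to zero. The trimmed mean $\hat m$ of the residuals is consistent for $m(\epsilon)$. Let $\hat F$ now be the empirical distribution of the $r_i-\hat m$, and put
\[
\hat\psi(r)=\psi_{\hat F}(r-\hat m),\qquad\psi(r)=\psi_{\epsilon-m(\epsilon)}\{r-m(\epsilon)\}.
\]
These functions satisfy \eqref{eq:unif} and $\int\psi'f_\epsilon=1$, so \eqref{eq:lin} holds as before. Centering the instruments subtracts $\sqrt n\,\bar z\,\E\psi(\epsilon)+o_p(1)$ from \eqref{eq:lin}. The influence function is therefore $z\{\psi(\epsilon)-\E\psi(\epsilon)\}$, and likewise for the first stage.

Let $\epsilon\sim(1-t)F+tG$ with $t<b$, and choose $R$ with $S_F(R)<b-t$. Then $|m(\epsilon)|\le R$ and $\Pr\{|\epsilon-m(\epsilon)|>2R\}<b$. Hence $\|\psi\|_\infty\le2R/\bar J_b$ for every $G$.

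Put $A=\epsilon$ and $B=\beta_0v$, so that $m(B)=\beta_0m(v)$. A variance is at most the corresponding second moment. Lemma \ref{lem:contr}, applied to $A-m(A)$ and $B-m(B)$, thus gives
\[
\mathcal E(b)\,\|\Omega\|\le\sigma^2+\{m(A)-m(B)\}^2 .
\]
For symmetric marginals the last term is zero.

In general, let $\omega=(1-2b)^{-1}1_{[b,1-b]}-1$, so that $\int_0^1\omega^2=2b/(1-2b)$. Since $\E A=\E B=0$, we have $m(A)-m(B)=\int_0^1\omega\,(F_A^{-1}-F_B^{-1})$. The quantile coupling minimizes the mean squared difference, so $\int_0^1(F_A^{-1}-F_B^{-1})^2\le\sigma^2$. By the Cauchy-Schwarz inequality, $\mathcal E(b)\|\Omega\|\le\sigma^2/(1-2b)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:mallows}}
\begin{proof}
Here $\epsilon=u+v$, $P\in\mathcal P$ and $\sigma^2=3$. Let $N\sim\Phi$ be independent of $u$. The median $s=s_\epsilon$ satisfies
\[
\Pr(|N+u|>s)=\Pr(|MN+u|\le s)\le s/M .
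\]
Hence $s_\epsilon\ge1$ for large $M$. For $s\ge1$, the left side is at least $\Pr(|u|>s)/2\ge c_0s^{-3}$, with a constant $c_0>0$. Therefore $s_\epsilon\ge(c_0M)^{1/4}$.

Similarly, $\Pr(|N|>s_v)=\Pr(|N|\le s_v/M)$. If $s_v\ge1$ and $M\ge1$, this implies $e^{-s_v^2/2}\ge2\phi(1)/M$. Thus $s_v=O\{(\log M)^{1/2}\}$.

As $K>1$, equation \eqref{eq:huber} gives $\E\psi^H_\epsilon(\epsilon)^2\ge s_\epsilon^2/2$ and $|\psi^H_v|\le2Ks_v$. Consequently $\|\Omega\|^{1/2}\ge s_\epsilon/\sqrt2-2Ks_v$, which is at least a positive multiple of $M^{1/4}$ for large $M$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:normal}}
\begin{proof}
Let $t<b$. Let $\zeta$ equal $\pm\mu$ with probability $t/2$ each, and zero otherwise. For $\beta_0>0$, put $s^2=\Var(u+\beta_0v_0)$ and $\xi=s\zeta/\beta_0$. Then $P\in\mathcal P$ and $\sigma^2=1$. The distribution of $v$ has the form $(1-t)\Phi+tG$, and $\epsilon=s(N+\zeta)$ with $N\sim\Phi$ independent of $\zeta$.

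Let $I_*$ be the Fisher information of $N+\zeta$. By \eqref{eq:conv} and \eqref{eq:res}, $\|\Omega\|^{1/2}\ge sI_*^{-1/2}-\beta_0C_t$. Letting $\beta_0\downarrow0$ shows that the infimum of the efficiency is at most $I_*$.

The remaining calculation is known from the sparse normal mean problem (Bickel, 1983), and we include it for completeness. The score of $N+\zeta$ is $\E(N\mid N+\zeta)$. With $\hat\zeta(r)=\E(\zeta\mid N+\zeta=r)$, this gives Brown's identity
\[
1-I_*=\E\{\zeta-\hat\zeta(N+\zeta)\}^2 .
\]
For $t\le1/2$, Bayes' formula gives $\hat\zeta(r)\le\mu t\,e^{\mu r-\mu^2/2}$. Fix $\eta\in(0,1)$, and take $t=(1-\eta)b$ and $\mu^2=2(1-\eta)\log(1/t)$. By symmetry and dominated convergence, as $b\to0$,
\[
1-I_*\ge t\mu^2\,\E\left(1-t^\eta e^{\mu N}\right)_+^2=\{2(1-\eta)^2+o(1)\}\,b\log(1/b).
\]
Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:two}}
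\begin{proof}
Suppose that the guaranteed efficiency is positive, so that $\|\Omega\|^{1/2}\le L\sigma$ for all designs and some finite $L$. Select an equation whose estimator is $b$-resistant, and label the other two equations 0 and 1. Let $s_i(A)$ denote $\|\Sigma_T(F)\|^{1/2}$ for the rule $T$ of equation $i$ and the distribution $F$ of $A$. We read the index $i$ modulo 2.

Fix an integer $m>1/b$. Let $W,N,N',N''$ be standard normal and $U$ uniform on $(0,1)$, all independent. Put $A_j=MW1\{U\le j/m\}$ for $j=0,\dots,m$. For each $j\ge1$, consider the following design. Equation $j$ has error $A_j+N$, equation $j-1$ has error $A_{j-1}+N'$, and the resistant equation has error $A_j-A_{j-1}+N''$. This design belongs to $\mathcal P$, and the distribution of the third error has the form $(1-1/m)\Phi+G/m$.

The first error minus the other two has variance 3. Up to sign, it equals $\epsilon-\beta_{01}v_1-\beta_{02}v_2$ for some $\beta_{01},\beta_{02}\in\{-1,1\}$. The triangle inequality therefore gives
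\[
s_j(A_j+N)\le s_{j-1}(A_{j-1}+N)+C_{1/m}+\sqrt3L .
\]
Summing over $j$ yields $s_m(MW+N)\le s_0(N)+m(C_{1/m}+\sqrt3L)$. The right side does not depend on $M$. By \eqref{eq:conv}, the left side is at least $(1+M^2)^{1/2}$. This is a contradiction for large $M$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agler, J. (1990), ``Nevanlinna-Pick Interpolation on Sobolev Space,'' \emph{Proceedings of the American Mathematical Society}, 108, 341--351.
\item Anderson, T. W., and Rubin, H. (1949), ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations,'' \emph{Annals of Mathematical Statistics}, 20, 46--63.
\item Andrews, D. W. K., and Marmer, V. (2008), ``Exactly Distribution-Free Inference in Instrumental Variables Regression With Possibly Weak Instruments,'' \emph{Journal of Econometrics}, 142, 183--200.
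\item Andrews, D. W. K., and Soares, G. (2007), ``Rank Tests for Instrumental Variables Regression With Weak Instruments,'' \emph{Econometric Theory}, 23, 1033--1082.
\item Bhattacharyya, G. K., and Johnson, R. A. (1968), ``Approach to Degeneracy and the Efficiency of Some Multivariate Tests,'' \emph{Annals of Mathematical Statistics}, 39, 1654--1660.
\item Bickel, P. J. (1964), ``On Some Alternative Estimates for Shift in the $p$-Variate One Sample Problem,'' \emph{Annals of Mathematical Statistics}, 35, 1079--1090.
\item Bickel, P. J. (1965), ``On Some Asymptotically Nonparametric Competitors of Hotelling's $T^2$,'' \emph{Annals of Mathematical Statistics}, 36, 160--173.
\item Bickel, P. J. (1975), ``One-Step Huber Estimates in the Linear Model,'' \emph{Journal of the American Statistical Association}, 70, 428--434.
\item Bickel, P. J. (1983), ``Minimax Estimation of the Mean of a Normal Distribution Subject to Doing Well at a Point,'' in \emph{Recent Advances in Statistics}, Academic Press, 511--528.
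\item Bickel, P. J., and Lehmann, E. L. (1975), ``Descriptive Statistics for Nonparametric Models II. Location,'' \emph{Annals of Statistics}, 3, 1045--1069.
\item Cattaneo, M. D., Crump, R. K., and Jansson, M. (2012), ``Optimal Inference for Instrumental Variables Regression With Non-Gaussian Errors,'' \emph{Journal of Econometrics}, 167, 1--15.
\item Chernoff, H., and Savage, I. R. (1958), ``Asymptotic Normality and Efficiency of Certain Nonparametric Test Statistics,'' \emph{Annals of Mathematical Statistics}, 29, 972--994.
\item Hodges, J. L., and Lehmann, E. L. (1956), ``The Efficiency of Some Nonparametric Competitors of the $t$-Test,'' \emph{Annals of Mathematical Statistics}, 27, 324--335.
\item Huber, P. J. (1964), ``Robust Estimation of a Location Parameter,'' \emph{Annals of Mathematical Statistics}, 35, 73--101.
\item Huber, P. J., and Ronchetti, E. M. (2009), \emph{Robust Statistics} (2nd ed.), Wiley.
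\item Jiao, X. (2026), ``A Simple Robust Procedure in Instrumental Variables Regression,'' arXiv:2607.26960.
\item Kleibergen, F. (2002), ``Pivotal Statistics for Testing Structural Parameters in Instrumental Variables Regression,'' \emph{Econometrica}, 70, 1781--1803.
\item Klooster, J., and Zhelonkin, M. (2024a), ``Outlier Robust Inference in the Instrumental Variable Model With Applications to Causal Effects,'' \emph{Journal of Applied Econometrics}, 39, 86--106.
\item Klooster, J., and Zhelonkin, M. (2024b), ``Resistant Inference in Instrumental Variable Models,'' arXiv:2403.16844.
\item Moreira, M. J. (2003), ``A Conditional Likelihood Ratio Test for Structural Models,'' \emph{Econometrica}, 71, 1027--1048.
\item Rousseeuw, P. J., and Leroy, A. M. (1987), \emph{Robust Regression and Outlier Detection}, Wiley.
\item S{\o}lvsten, M. (2020), ``Robust Estimation With Many Instruments,'' \emph{Journal of Econometrics}, 214, 495--512.
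\item Stigler, S. M. (1973), ``The Asymptotic Distribution of the Trimmed Mean,'' \emph{Annals of Statistics}, 1, 472--477.
\item van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
\item Welsh, A. H. (1987), ``One-Step L-Estimators for the Linear Model,'' \emph{Annals of Statistics}, 15, 626--641.
\item Yohai, V. J. (1987), ``High Breakdown-Point and High Efficiency Robust Estimates for Regression,'' \emph{Annals of Statistics}, 15, 642--656.
\item Young, A. (2022), ``Consistency Without Inference: Instrumental Variables in Practical Application,'' \emph{European Economic Review}, 147, 104112.
\end{list}

\end{document}
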